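\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{F_{\mathrm{Bethe}}}
\newcommand{\ZB}{Z_{\mathrm{Bethe}}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Simple Proof of the Non-Binary Loop Calculus\\ via First-Order Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loop calculus writes the ratio of a partition function to its Bethe
approximation as a finite sum over subgraphs. For an arbitrary finite alphabet,
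Mori and Tanaka expressed the terms of this sum by the natural and expectation
parameters of the beliefs. In this paper, their theorem is derived from the
definition of a stationary point by two first-order expansions, both in the
direction of a point mass. The proof uses no Lagrange multipliers, messages,
transforms of the factor functions or matrix inverses. The first expansion also
gives a short proof of their formula relating graph covers to the edge zeta
function, with a lattice factor that can be needed when the factor functions
have zeros.
\end{abstract}
\begin{center}
Keywords\\[1mm]
{\small Loop calculus, Bethe free energy, exponential family, graph cover,
edge zeta function.}
\end{center}

\section{Introduction}
The partition function of a graphical model is hard to compute, and the Bethe
approximation is a standard substitute for it. For binary variables, Chertkov
and Chernyak wrote its error as a sum over subgraphs~\cite{CC06}. Mori and
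Tanaka found explicit terms for every finite alphabet~\cite[Theorem~7]{MT}, and
used this theorem to study a correction of the Bethe approximation by the edge
zeta function. In this paper, a simpler proof of the theorem is given in its
full generality (Theorem~\ref{thm:loop}). The idea is to move the beliefs toward
a point mass. In that direction the Bethe free energy has derivative zero
(Lemma~\ref{lem:first}), and the probability of a symbol equals its own
first-order expansion (Lemma~\ref{lem:second}). The theorem follows by
substituting the second identity into the first. This proof ends in
Sec.~\ref{sec:loop} and relies on no cited result. The remaining sections apply
the same tools to the correction by the zeta function.

\section{Factor graph and stationary points of the Bethe free energy}
Let $\X=\{0,1,\dots,r\}$ with $r\ge1$. Consider a factor graph with a set $V$ of
$N$ variable nodes, a set $F$ of factor nodes and a set $E\subseteq V\times F$
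of edges. A node $o$ has neighborhood $\partial o$ and degree $d_o$. Each
$a\in F$ carries a function $f_a:\X^{d_a}\to\mathbb{R}_{\ge0}$ with support
$S_a$, and
\[
Z:=\sum_{\bm x\in\X^N}\prod_{a\in F}f_a(\bm x_{\partial a}).
\]
We write $\langle\cdot\rangle_p$ for the expectation under $p$ and $\delta(x,z)$
for the Kronecker delta.

\begin{definition}[Bethe free energy and stationary point]\label{def:bethe}
Let $\mathcal L$ be the polytope of families $c=(\{c_i\},\{c_a\})$ of
distributions $c_i$ on $\X$ and $c_a$ on $S_a$ such that $c_i$ is the $i$-th
marginal of $c_a$ whenever $(i,a)\in E$. For $c\in\mathcal L$, put
\[
\FB(c):=\sum_{a\in F}\Big\langle\log\frac{c_a}{f_a}\Big\rangle_{c_a}
+\sum_{i\in V}(1-d_i)\langle\log c_i\rangle_{c_i},
\qquad \ZB(c):=e^{-\FB(c)}.
\]
A point $b\in\mathcal L$ is \emph{positive} if every $b_i$ is positive on $\X$
and every $b_a$ is positive on $S_a$. A positive point $b$ is \emph{stationary}
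if $\FB(b+\lambda(c-b))$ has derivative zero at $\lambda=0$ for every
$c\in\mathcal L$.
\end{definition}

\begin{lemma}\label{lem:first}
If $b$ is stationary, then for every $c\in\mathcal L$,
\begin{equation}\label{eq:tangent}
\sum_{a\in F}\Big\langle\log\frac{b_a}{f_a}\Big\rangle_{c_a}
+\sum_{i\in V}(1-d_i)\langle\log b_i\rangle_{c_i}=\FB(b).
\end{equation}
In particular, for every $\bm x\in\X^N$,
\begin{equation}\label{eq:rep}
\prod_{a\in F}f_a(\bm x_{\partial a})
=\ZB(b)\prod_{a\in F}b_a(\bm x_{\partial a})\prod_{i\in V}b_i(x_i)^{1-d_i}.
\end{equation}
\end{lemma}
\begin{proof}
The derivative in Definition~\ref{def:bethe} is the left side
of~\eqref{eq:tangent} minus the right side, because $(p\log p)'=\log p+1$ and
each $c_o-b_o$ sums to zero. For~\eqref{eq:rep}, let $c$ consist of the point
masses at $x_i$ and $\bm x_{\partial a}$, and exponentiate. This $c$ lies in
$\mathcal L$ unless some $f_a(\bm x_{\partial a})$ is zero, and in that case
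both sides of~\eqref{eq:rep} vanish.
\end{proof}

Equation~\eqref{eq:rep} is the reparameterization identity of Wainwright,
Jaakkola and Willsky~\cite{WJW}, which is usually derived from messages. The
description of stationarity by directional derivatives appears, e.g.,
in~\cite{Werner}.

\begin{remark}
In~\cite{MT}, stationary points are presented by fixed points
$\{m_{i\to a},m_{a\to i}\}$ of belief propagation. The theorem there involves
$\log b_i$, so it concerns fixed points with $b_i>0$, whose messages are
positive. Definition~\ref{def:bethe} covers all of them. Indeed, up to additive
constants, $\log(b_a/f_a)=\sum_{i\in\partial a}\log m_{i\to a}$ and
$(d_i-1)\log b_i=\sum_{a\in\partial i}\log m_{i\to a}$. The left side
of~\eqref{eq:tangent} is therefore independent of $c$, and its value at $c=b$ is
$\FB(b)$.
\end{remark}

\section{Exponential family on a finite alphabet}
In this section, the second expansion is carried out for a single variable.

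\begin{definition}[Natural and expectation parameters]
Fix a sufficient statistic $t:\X\to\mathbb{R}^r$ whose values $t(0),\dots,t(r)$
are affinely independent, e.g., the indicators $t_y(x)=\delta(x,y)$ for
$y=1,\dots,r$. Every positive distribution on $\X$ can be written uniquely as
$p(x)=e^{\theta\cdot t(x)}/\sum_{z}e^{\theta\cdot t(z)}$. Its natural parameter
is $\theta$, and its expectation parameter is $\eta:=\sum_xp(x)t(x)$.
\end{definition}

\begin{lemma}\label{lem:second}
For every positive distribution $p$ and all $x,z\in\X$,
\[
\frac{\delta(x,z)}{p(x)}
=1+\sum_{y=1}^r\frac{\partial\log p(x)}{\partial\eta_y}\,
\frac{\partial\log p(z)}{\partial\theta_y}.
\]
\end{lemma}
\begin{proof}
The numbers $p(x)$ are the barycentric coordinates of $\eta$ in the simplex with
vertices $t(x)$. So $p(x)$ is an affine function of $\eta$ which takes the value
$\delta(x,z)$ at the vertex $t(z)$, i.e.,
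\[
\delta(x,z)=p(x)+\sum_{y=1}^r\frac{\partial p(x)}{\partial\eta_y}
\big(t_y(z)-\eta_y\big).
\]
Divide by $p(x)$, and note that
$\partial\log p(z)/\partial\theta_y=t_y(z)-\eta_y$ by the formula for $p$.
\end{proof}

The lemma is equivalent to the biorthogonality of the two coordinate systems,
which is classical in information geometry~\cite{AN} and is the fact verified
in~\cite{MT}.

\section{Derivation of the loop calculus using point masses}\label{sec:loop}
\subsection{Known derivations}
The proof in~\cite{MT}, developed further in~\cite{Mthesis,M15}, follows
Chernyak and Chertkov~\cite{CC07} and has five steps.
(i)~Lagrange multipliers turn a stationary point into messages.
(ii)~$\ZB(b)$ is expressed by the messages.
(iii)~A pair of linear transforms is inserted on each edge.
(iv)~The two transforms are checked to be mutually inverse.
(v)~The transformed functions are converted into expectations under the beliefs.

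Two shorter routes to a loop series are known. One expands~\eqref{eq:rep}, which
it obtains from (i) and (ii). It gives the series over sets of edges for binary
variables~\cite{SWW,WF09}, and a coarser series over sets of factor nodes in
general~\cite{WGI}. The other splits the identity on each edge into a projector
built from the messages and its complement~\cite{Evenbly}; see
also~\cite{FV,XZ}. It works for every alphabet. To reach the theorem below, it
still needs (i), (ii) and (v), together with an expression of the complement by
$\theta$ and $\eta$.

The following proof needs none of the five steps, since
Lemmas~\ref{lem:first} and~\ref{lem:second} already involve only the quantities
in the statement. What it keeps from~\cite{CC06}, as the other proofs do, is the
final expansion of a product.

\subsection{The loop series}
\begin{theorem}[Mori and Tanaka {\cite[Theorem~7]{MT}}]\label{thm:loop}
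Let $b$ be a stationary point, and let $\theta_i$ and $\eta_i$ be the parameters
of $b_i$ for any choice of sufficient statistic at $i$. Then
$Z/\ZB(b)=\sum_{E'\subseteq E}\mathcal Z(E')$, where
\[
\mathcal Z(E'):=\sum_{\bm y\in\{1,\dots,r\}^{E'}}
\prod_{i\in V}\bigg\langle\prod_{a:(i,a)\in E'}
\frac{\partial\log b_i(X_i)}{\partial\eta_{i,y_{i,a}}}\bigg\rangle_{b_i}
\prod_{a\in F}\bigg\langle\prod_{i:(i,a)\in E'}
\frac{\partial\log b_i(X_i)}{\partial\theta_{i,y_{i,a}}}\bigg\rangle_{b_a}.
\]
\end{theorem}
\begin{proof}
Draw one sample at each node independently: $X_i\sim b_i$ for $i\in V$, and
$(Y_{i,a})_{i\in\partial a}\sim b_a$ for $a\in F$. Then
$b_a(\bm x_{\partial a})=\E\prod_{i\in\partial a}\delta(x_i,Y_{i,a})$.
Summing~\eqref{eq:rep} over $\bm x$ and applying Lemma~\ref{lem:second} gives
\[
\frac{Z}{\ZB(b)}
=\E\prod_{(i,a)\in E}\frac{\delta(X_i,Y_{i,a})}{b_i(X_i)}
=\E\prod_{(i,a)\in E}\bigg(1+\sum_{y=1}^r
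\frac{\partial\log b_i(X_i)}{\partial\eta_{i,y}}\,
\frac{\partial\log b_i(Y_{i,a})}{\partial\theta_{i,y}}\bigg).
\]
Multiply out. A term is specified by the set $E'$ of edges at which $1$ is not
chosen, and by a label $y_{i,a}$ on each of them. By independence its
expectation factorizes over the nodes, which gives the summand of
$\mathcal Z(E')$.
\end{proof}

The proof is unchanged if the alphabet depends on the variable node. It also
shows that
\begin{equation}\label{eq:kernel}
\mathcal Z(E')=\E\prod_{(i,a)\in E'}
\bigg(\frac{\delta(X_i,Y_{i,a})}{b_i(X_i)}-1\bigg).
\end{equation}
Hence the weights do not depend on the sufficient statistics
(cf.~\cite{XZ,M15}). Each bracket has mean zero in $X_i$ alone and in $Y_{i,a}$
alone. Therefore $\mathcal Z(E')=0$ if some node meets exactly one edge of $E'$,
and only generalized loops contribute.

\section{Edge zeta function and the correlation matrices}
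In this section, the zeta function of a stationary point $b$ is introduced. From
now on $t$ is the indicator statistic. Let $\Sigma_i$ be its covariance matrix
under $b_i$, and put
\[
\tau_i(x):=\Sigma_i^{-1/2}(t(x)-\eta_i),\qquad
u^a_{i\to j}:=\big\langle\tau_i(X_i)\tau_j(X_j)^{\top}\big\rangle_{b_a}.
\]
The covariance matrix of $\tau_{\partial a}:=(\tau_i)_{i\in\partial a}$ under
$b_a$ is $U_a:=(u^a_{i\to j})_{i,j\in\partial a}$. Its diagonal blocks are
identity matrices. Let $\mathcal U$ be the block diagonal matrix with blocks
$U_a$.

\begin{definition}[Edge zeta function~\cite{W}]
Let $\mathcal M$ be the $E\times E$ block matrix whose $((i,a),(j,a'))$ block is
$u^a_{i\to j}$ if $j\in\partial a\setminus\{i\}$ and $a'\ne a$, and is zero
otherwise. Put $\zeta(b):=\det(I-\mathcal M)^{-1}$.
\end{definition}

For small correlations, $\log\zeta(b)=\sum_{k\ge1}\tr(\mathcal M^k)/k$ is a sum
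over closed non-backtracking walks. Grouping these into powers of prime cycles
gives the Euler product used in~\cite{MT}, of which the determinant is the
continuation. The next lemma is Watanabe's form of the Ihara--Bass
formula~\cite{W}. Its standard proof is included for completeness.

\begin{lemma}\label{lem:det}
Assume that $\mathcal U$ is invertible. Define a symmetric matrix $K$ by
\[
s^{\top}Ks=\sum_{a\in F}s_{\partial a}^{\top}U_a^{-1}s_{\partial a}
+\sum_{i\in V}(1-d_i)|s_i|^2,\qquad s\in(\mathbb{R}^r)^V.
\]
Then $\zeta(b)^{-1}=\det\mathcal U\,\det K$.
\end{lemma}
\begin{proof}
Define $R$ by $(Rs)_{(i,a)}=s_i$. Then $K=I+R^{\top}(\mathcal U^{-1}-I)R$ and
$\mathcal M=(\mathcal U-I)(RR^{\top}-I)$. Hence
$I-\mathcal M=\mathcal U\,(I+(\mathcal U^{-1}-I)RR^{\top})$. Now use
$\det(I+AB)=\det(I+BA)$.
\end{proof}

\section{The asymptotic Bethe approximation via graph covers}
\subsection{The expected partition function of a cover}
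A random $M$-cover has $M$ copies of each node. For independent uniform
permutations $\pi_{i,a}$ of $\{1,\dots,M\}$, $(i,a)\in E$, copy $m$ of $a$ is
joined to copy $\pi_{i,a}(m)$ of $i$. Let $Z(M)$ be its partition function. An
assignment on the cover consists of words $w_i\in\X^M$, which have counts
$n_i:=\sum_mt(w_i(m))$. Let $W(n)$ be the expected total weight of the
assignments with counts $n=(n_i)_{i\in V}$, so that $\E[Z(M)]=\sum_nW(n)$.

Given a stationary point $b$, let $P_i$ be the law of a sum of $M$ independent
copies of $t(X_i)$ under $b_i$. Let $P_a$ be the corresponding law for
$t(\bm X_{\partial a}):=(t(X_i))_{i\in\partial a}$ under $b_a$.
Lemma~\ref{lem:first} puts Vontobel's counting formula~\cite{V} in the following
form.

\begin{lemma}\label{lem:cover}
For every stationary point $b$ and all possible counts $n$,
\[
W(n)=\ZB(b)^M\prod_{a\in F}P_a(n_{\partial a})\prod_{i\in V}P_i(n_i)^{1-d_i}.
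\]
\end{lemma}
\begin{proof}
If an assignment has non-zero weight, its empirical distributions over the
copies of each node form a point $c\in\mathcal L$. By~\eqref{eq:tangent}, the
weight equals
\[
\ZB(b)^M\prod_{a\in F}b_a^{\otimes M}\big((w_i\circ\pi_{i,a})_{i\in\partial a}\big)
\prod_{i\in V}b_i^{\otimes M}(w_i)^{1-d_i}.
\]
This also holds when the weight is zero. There are
$T_i:=P_i(n_i)/b_i^{\otimes M}(w_i)$ words with count $n_i$, and the words
$w_i\circ\pi_{i,a}$ are independent and uniform among them. So the factor
belonging to $a$ has expectation
$P_a(n_{\partial a})/\prod_{i\in\partial a}T_i$. Summing over the $\prod_iT_i$
assignments gives the claim.
\end{proof}

The asymptotics of $P_i$ and $P_a$ are given by the local limit theorem, used in
the following special case.

\begin{lemma}[Richter~\cite{R}]\label{lem:llt}
Let $\xi$ be a random vector with finite support in $\mathbb{Z}^k$, mean $\mu$
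and covariance $\Sigma$. Suppose that the differences of its values generate a
lattice $\Lambda$ of finite index $h$, and let $\xi_0$ be one of its values. As
$M\to\infty$, the sum of $M$ independent copies of $\xi$ equals $n$ with
probability
\[
\frac{h\,(1+o(1))}{\sqrt{\det(2\pi M\Sigma)}}
\exp\Big\{-\frac{(n-M\mu)^{\top}\Sigma^{-1}(n-M\mu)}{2M}\Big\},
\]
uniformly over $n\in M\xi_0+\Lambda$ with $|n-M\mu|\le\sqrt M\log M$.
\end{lemma}

Let $\Lambda_a\subseteq\mathbb{Z}^{rd_a}$ be generated by the differences of the
vectors in $t(S_a)$, and let $h_a$ be its index. In~\cite[Lemma~16]{MT}, the
parameters $(\eta_i)_{i\in\partial a}$ are taken as part of a coordinate system
for $b_a$. This means that $h_a<\infty$, or equivalently that $U_a$ is
invertible, and we make the same assumption. The set
\[
A_M:=\{n\in\mathbb{Z}^{rN}\mid n_{\partial a}\in Mt(\bm x)+\Lambda_a
\text{ for all }a\in F,\ \bm x\in S_a\}
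\]
is either empty or a coset of the full-rank lattice $A_0$. Put $\kappa_M:=0$ in
the first case and $\kappa_M:=(\prod_ah_a)/[\mathbb{Z}^{rN}:A_0]$ in the second.
If all $h_a=1$, in particular if all $f_a$ are positive, then $\kappa_M=1$.

\begin{theorem}[cf.\ {\cite[Lemma~16]{MT}}]\label{thm:cover}
Let $\mathcal B$ be the set of minimizers of $\FB$, and let
$\ZB:=e^{-\min\FB}$. Assume that $\mathcal B$ is finite and non-empty, and that
each of its points is positive and has a non-singular Hessian on $\mathcal L$.
Then, as $M\to\infty$,
\[
\E[Z(M)]=\kappa_M\,\ZB^M\sum_{b\in\mathcal B}\sqrt{\zeta(b)}\;(1+o(1)).
\]
\end{theorem}
\begin{proof}
Since $W$ vanishes outside $A_M$, we may suppose that $A_M\ne\varnothing$. Write
$\eta(c):=(\langle t\rangle_{c_i})_{i\in V}$. The points $\eta(b)$,
$b\in\mathcal B$, are distinct, because $\FB$ is strictly convex in $\{c_a\}$
for fixed $\{c_i\}$. So the windows $|n-M\eta(b)|\le\sqrt M\log M$ are disjoint
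for large $M$.

\emph{Outside the windows.} Fix any $b\in\mathcal B$. By Stirling's formula, $M$
samples from $b_o$ have a given type $c_o$ with probability
$e^{-MD(c_o\|b_o)+O(\log M)}$, where $D$ is the Kullback--Leibler divergence.
By~\eqref{eq:tangent},
\[
\sum_aD(c_a\|b_a)+\sum_i(1-d_i)D(c_i\|b_i)=\FB(c)-\FB(b)
\ge\gamma\min_{b'\in\mathcal B}|\eta(c)-\eta(b')|^2
\]
for some $\gamma>0$. The inequality holds near $\mathcal B$ since the Hessians
are positive definite, and elsewhere by compactness. There are polynomially many
types. Hence, by Lemma~\ref{lem:cover}, the counts outside all windows
contribute at most $M^{O(1)}e^{-\gamma\log^2M}=o(1)$ to $\E[Z(M)]/\ZB^M$.

\emph{Inside the window of $b$.} Put $s_i:=(M\Sigma_i)^{-1/2}(n_i-M\eta_i)$.
Lemmas~\ref{lem:cover} and~\ref{lem:llt} give, uniformly for $n\in A_M$ in the
window,
\begin{equation}\label{eq:gauss}
\frac{W(n)}{\ZB^M}=(1+o(1))\,\frac{\prod_ah_a}{\sqrt{\det\mathcal U}}\,
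\frac{e^{-s^{\top}Ks/2}}{\prod_i\sqrt{\det(2\pi M\Sigma_i)}}.
\end{equation}
The matrix $K$ is positive definite. To see this, take any $s\ne0$ and consider
$b_i(1+\lambda\tau_i^{\top}s_i)$ and
$b_a(1+\lambda\tau_{\partial a}^{\top}U_a^{-1}s_{\partial a})$ for small
$\lambda$. Both distributions give $\tau_i$ the mean $\lambda s_i$, which
determines the law of $X_i$. So they form a segment in $\mathcal L$, and the
second derivative of $\FB$ along it at $b$ is $s^{\top}Ks$.

Each point of $A_M$ occupies the volume
$[\mathbb{Z}^{rN}:A_0]\prod_i\det(M\Sigma_i)^{-1/2}$ in the coordinates $s$.
Thus the sum of~\eqref{eq:gauss} over the window is a Riemann sum for a Gaussian
integral, and equals $\kappa_M(\det\mathcal U\det K)^{-1/2}(1+o(1))$.
Lemma~\ref{lem:det} completes the proof.
\end{proof}

Laplace summation over lattices was applied to random covers in~\cite{GJR}, and
a lattice factor occurs for regular ensembles in~\cite{MTcentral}. The factor
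$\kappa_M$ is absent from~\cite[Lemma~16]{MT}, but it cannot be dropped in
general.

\begin{example}[Two parity checks]
Let two even-parity checks act on the same three bits. Any two bits determine
the third, so the Shannon entropies satisfy $\sum_iH(c_i)\ge\frac32H(c_a)$ for
each check $a$. Hence $\FB(c)\ge-\frac14\sum_aH(c_a)$, with equality at the
uniform beliefs. These form the unique minimizer, which is non-degenerate, and
$\ZB=2$. The bits are pairwise independent, so $\zeta=1$. However, an $M$-cover
has $3M$ bits and $2M$ checks that sum to zero modulo $2$, so
$Z(M)\ge2\cdot2^M$. This agrees with $\kappa_M=2\cdot2/2=2$.\hfill\qed
\end{example}

\begin{remark}
In~\cite{MT}, the zeta function is reached through the determinant of the
Hessian and the Watanabe--Fukumizu formula~\cite{W}. The proof above avoids
both, because $P_a$ already sums over the types of $a$. The Hessian expression
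can be recovered as in~\cite{W}. Complete $t(\bm x_{\partial a})$ to a minimal
sufficient statistic on $S_a$, with covariance matrix $V_a$. In expectation
parameters, $\nabla^2\FB$ is the sum of the forms $V_a^{-1}$ and
$(1-d_i)\Sigma_i^{-1}$. Eliminating the added coordinates by Schur complements
gives
\[
\det(\nabla^2\FB)\prod_a\det V_a\prod_i(\det\Sigma_i)^{1-d_i}
=\det\mathcal U\,\det K.
\]
Here $\det\Sigma_i=\prod_xb_i(x)$. Likewise $\det V_a=\prod_{\bm x\in S_a}b_a(\bm x)$
if the statistic is an affine image, with determinant $\pm1$, of the indicators
of all points of $S_a$ but one.
\end{remark}

\subsection{Accuracy of the approximation for weak correlations}
For a unique minimizer $b$ and $\kappa_M=1$, setting $M=1$ in
Theorem~\ref{thm:cover} suggests the approximation
$Z\approx\ZB(b)\sqrt{\zeta(b)}$ proposed in~\cite{MT}. In this subsection, it is
compared with the loop series. Fix the alphabet and a factor graph whose
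shortest cycles have $g$ factor nodes, and let the functions $f_a$ and a
stationary point $b$ vary. Put $\epsilon:=\max_{a,\,i\ne j}\|u^a_{i\to j}\|$,
and let $\Gamma$ be the sum of $\mathcal Z(C)$ over all cycles $C$.

\begin{corollary}
As $\epsilon\to0$, it holds that $\sqrt{\zeta(b)}=1+\Gamma+O(\epsilon^{g+1})$.
If moreover $Z/\ZB(b)=1+\Gamma+o(\Gamma)$ and $\epsilon^{g+1}=o(\Gamma)$, then
$Z/(\ZB(b)\sqrt{\zeta(b)})=1+o(\Gamma)$. So the error is of smaller order than
that of the Bethe approximation.
\end{corollary}
\begin{proof}
The constant $1$ and the components of $\tau_i$ form an orthonormal basis under
$b_i$, so $\delta(x,z)/b_i(x)-1=\tau_i(x)^{\top}\tau_i(z)$. For a cycle
$C=(i_1,a_1,\dots,i_k,a_k)$, equation~\eqref{eq:kernel} then gives
\[
\mathcal Z(C)=\tr\big(u^{a_1}_{i_1\to i_2}\cdots u^{a_k}_{i_k\to i_1}\big)
=O(\epsilon^k).
\]
In $\log\sqrt{\zeta(b)}=\sum_k\tr(\mathcal M^k)/(2k)$, no closed walk has $k<g$.
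The walks with $k=g$ are the shortest cycles, each counted with $g$ starting
points and two directions. Hence
$\log\sqrt{\zeta(b)}=\Gamma+O(\epsilon^{g+1})$, and both claims follow.
\end{proof}

The assumption on $Z/\ZB(b)$ is the one made in~\cite{MT}, where the derivation
is omitted. The assumptions on $\epsilon$ are added here. Some condition of this
kind is necessary, since cancellation can occur in $\Gamma$.

\begin{example}[Cancellation on a single cycle]
Take two ternary variables, and let $\tau$ be standardized under the uniform
distribution. Join them by two factors $f_a(x,z)=1+\tau(x)^{\top}u_a\tau(z)$,
with $u_1=\beta I$ and $u_2=\beta\operatorname{diag}(1,\beta^3-1)$ for small
$\beta>0$. The point with uniform $b_i$ and $b_a=f_a/9$ is stationary. By
Theorem~\ref{thm:loop}, $Z/\ZB(b)=1+\Gamma=1+\beta^5$, whereas
$\sqrt{\zeta(b)}=\det(I-u_1u_2)^{-1}=1+\beta^4+O(\beta^5)$.\hfill\qed
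\end{example}

\end{document}
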